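# Inexact proximal bundle methods with bounded centers: an averaged cut replaces the descent test

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence proofs for proximal bundle methods rely on a test deciding when the stability center may move. With an uncontrolled inexact oracle, they also rely on increasing the stepsize to attenuate noise. We show that, for convex problems, both devices can be dropped if the centers stay bounded, for instance on a compact feasible set. The model only has to contain the cut at the center and an average of past aggregate linearizations. The center may then be moved to the trial point by any rule, even at every iteration, provided the stepsizes of these moves are bounded and nonsummable. The best center satisfies the accuracy bound of de Oliveira, Sagastizábal and Lemaréchal. With subgradients bounded by $G$, a feasible set of diameter $D$, a constant stepsize $t\ge\varepsilon/G^2$ and suitable averaging weights, $O(tG^4D^2/\varepsilon^3)$ moves suffice to come within $\varepsilon$ of that bound. For $200\varepsilon/G^2\le t\le D/G$ this order is attained in high dimension, even with an exact oracle and the full bundle.

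**Mathematics Subject Classification** 90C25 · 49M37 · 65K05

## 1 Introduction and general aim

This work deals with the problem

$$f_*:=\inf\{f(u):u\in U\},\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $U$ is a nonempty closed convex set, possibly $\mathbb R^n$. The $k$th call to the oracle, made at $u_k\in U$, returns a cut $L_k(\cdot)=f_k+\langle g_k,\cdot-u_k\rangle$ such that

$$f_k=f(u_k)-\eta_k,\qquad L_k(\cdot)\le f(\cdot)+\eta_k^g\ \text{ on }\mathbb R^n,\qquad \eta_k\le\eta,\quad\eta_k^g\le\eta .\tag{1.2}$$

The errors and their bound $\eta$ are unknown. Given a center $\hat u_k$, a stepsize $t_k>0$ and a finite convex model $f_k^M$, a proximal bundle method computes the solution $u_{k+1}$ of

$$\Phi_k:=\min_{u\in U}\Big\{f_k^M(u)+\frac1{2t_k}|u-\hat u_k|^2\Big\}.\tag{1.3}$$

It then either moves the center to $u_{k+1}$ (a *serious step*) or keeps it (a *null step*). We write $\ell_k$ for the value returned by the oracle at $\hat u_k$, and assume throughout that, for some constant $\eta^M$,

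$$f_k^M(\cdot)\le f(\cdot)+\eta^M\quad\text{on }U,\text{ for all }k.\tag{1.4}$$

The reference result in this setting is Theorem 6.11 of de Oliveira, Sagastizábal and Lemaréchal [6], which builds on Kiwiel [12]. It provides an optimality certificate along a subsequence, from which

$$\liminf_k\ell_k\le f_*+\eta^M .\tag{1.5}$$

It requires three mechanisms:

- a descent test whose *effective decrease* vanishes along the serious steps. This is hypothesis (6.12) of [6], which has to be verified for each variant;
- a noise attenuation loop, which may drive $t_k$ to infinity and is avoidable only for special oracles and models;
- a stepsize rule, (6.14) of [6], which bounds $t_k$ from below and forbids increases at null steps.

We prove that none of them is needed when the centers are bounded and the model contains two particular affine functions. Under these conditions (1.5) holds for *any* choice of serious steps whose stepsizes are bounded and nonsummable. Moreover, one of the two functions is a certificate along the whole sequence. Adding them to a model preserves the hypotheses of [6], so that theorem remains available wherever it applied before. The values $\ell_k$ need no longer decrease, so the point to return is the best center found.

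Existing analyses with nonvanishing stepsizes and limited memory use either the classical test [5,8,11,12] or a substitute for it [2,14,15]. Model-based methods that move at every iteration use vanishing stepsizes for general nonsmooth problems [1], or assume smoothness [17]. A level constraint can replace the test [13] or noise attenuation [7], but it then takes part in determining the stepsize. When all cuts are kept and the iterates are bounded, compactness makes the model error vanish without any test; see [4] for a related polyhedral result. That argument gives neither limited memory nor a dimension-free rate. In dual terms, our method is an augmented Lagrangian scheme with one linear subproblem per multiplier update. On general compact sets, such schemes have been analyzed with vanishing multiplier steps [10] or a growing penalty [19]. To our knowledge, convergence with two cuts, an arbitrary constant stepsize and no test is new even for exact oracles.

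Averaging cuts is a known device, used in the volume algorithm [3] and in dual averaging [16]. The way quadratic functions are accumulated in Lemma 4.2 comes from [16]. Here we average the *aggregate* linearizations, while the center still takes full proximal steps.

Section 2 lists some rules for moving the center and shows that ordinary aggregation can cycle. The averaged cut and the algorithmic pattern are introduced in Sect. 3. Section 4 leads to the main result, Theorem 4.6, and discusses its assumptions. Section 5 gives matching upper and lower complexity bounds, and Sect. 6 reviews several instances.

## 2 Examples of rules for moving the center

The solution of (1.3) defines the aggregate subgradient, the aggregate linearization and the value of the proximal term:

$$\hat g_k:=\frac{\hat u_k-u_{k+1}}{t_k},\qquad A_k(\cdot):=f_k^M(u_{k+1})+\langle\hat g_k,\cdot-u_{k+1}\rangle,\qquad q_k:=\frac{t_k}2|\hat g_k|^2 .\tag{2.1}$$

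The optimality condition of (1.3) gives $A_k\le f_k^M$ on $U$. The usual requirement when compressing the bundle is

$$f_{k+1}^M\ge\max\{A_k,L_{k+1}\}\quad\text{on }U.\tag{2.2}$$

With $m\in(0,1)$, a serious step may be declared by one of the following rules.

- *Observed decrease:* $f_{k+1}\le\ell_k-m(\ell_k-f_k^M(u_{k+1}))$. This is the test of [12], used there with noise attenuation.
- *Realistic decrease:* the same test with $\ell_k$ replaced by a threshold $\hat f_k\ge f_k^M(\hat u_k)$, as in [9]. The analysis in [6, Sect. 7.1.3] assumes summable errors at serious steps.
- *Simple decrease:* $f_{k+1}\le\ell_k$.
- *No test:* every step is serious.

For the last two rules, imposing (2.2) at every iteration does not ensure convergence.

*Example 2.1 (Ordinary aggregation can cycle)* Take $U=\mathbb R^2$, $t_k\equiv1$, an exact oracle and

$$f(x,y)=\max\{|2x-4y|,\,|4x+2y|\}.$$

This function is invariant under the rotation $Q(x,y)=(-y,x)$. Start at $u_1=(1,-1)$ with the model $\max\{2x-4y,-2x\}\le f$. Both pieces are active at $(1,1)$, and the mean of their gradients is $(0,-2)=u_1-(1,1)$. Hence $u_2=Qu_1$ and $A_1(x,y)=-2y$. The next model $\max\{L_2,A_1\}=\max\{4x+2y,-2y\}$ is the first one composed with $Q^{-1}$. The centers therefore go around a square forever, with $f(\hat u_k)=6$ while $f_*=0$. □

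## 3 Main ingredients in the algorithm

### 3.1 Averaged cut and algorithmic pattern

Let $\hat L_k$ denote the cut obtained at the center, so that $\ell_k=\hat L_k(\hat u_k)$. The algorithm also stores an affine function $B_k$, the *averaged cut*, and a weight $S_k$.

**Algorithmic Pattern 3.1** Call the oracle at $u_1\in U$. Set $\hat u_1=u_1$, $\hat L_1=B_1=L_1$, $S_1=0$ and $k=1$.

STEP 1. Choose $t_k>0$ and a model satisfying (1.4) and

$$f_k^M\ge\max\{\hat L_k,B_k\}\quad\text{on }U.\tag{3.1}$$

Solve (1.3) to obtain $u_{k+1}$ and $A_k$.

STEP 2. Call the oracle at $u_{k+1}$.

STEP 3. Choose, by any rule, one of the following.

- *Null step.* Leave the center, its cut, the averaged cut and the weight unchanged.
- *Serious step.* Set $\hat u_{k+1}=u_{k+1}$ and $\hat L_{k+1}=L_{k+1}$. Choose $S_{k+1}\in[\max\{S_k,t_k\},\,S_k+t_k]$ and set

$$B_{k+1}=(1-\gamma_k)B_k+\gamma_kA_k,\qquad\gamma_k:=t_k/S_{k+1}.\tag{3.2}$$

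STEP 4. Replace $k$ by $k+1$ and return to Step 1. □

The set of serious iterations is denoted by $\hat K$. We call the choice $S_{k+1}=S_k+t_k$ *plain averaging*. If every model is a maximum of oracle cuts, aggregate linearizations and averaged cuts, then (1.4) holds by induction with $\eta^M=\sup_k\eta_k^g$. The two-cut model $\max\{\hat L_k,B_k\}$ is admissible. So is the full bundle $\max_{j\le k}L_j$, which satisfies (3.1) for all weights without $B_k$ being computed.

### 3.2 Two basic relations

Expanding the squares in (2.1) gives

$$A_k(u)+\frac{|u-\hat u_k|^2}{2t_k}=\Phi_k+\frac{|u-u_{k+1}|^2}{2t_k}\qquad\text{for all }u\in\mathbb R^n.\tag{3.3}$$

In particular, $A_k(\hat u_k)=\Phi_k+q_k$. Next, put $b_k:=\nabla B_k$ and $\beta_k:=B_k(\hat u_k)$. By (3.1), the value of (1.3) does not increase if we replace the model by $(1-\lambda)B_k+\lambda\hat L_k$ and $U$ by $\mathbb R^n$. Thus

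$$\Phi_k\ge\beta_k+\lambda(\ell_k-\beta_k)-\frac{t_k}2\big|(1-\lambda)b_k+\lambda\nabla\hat L_k\big|^2\qquad\text{for all }\lambda\in[0,1].\tag{3.4}$$

We also note that (1.2) implies $|\eta_k|\le\eta$ and $|g_k|\le\max_{|d|\le1}f(u_k+d)-f(u_k)+2\eta$. Hence the oracle output is bounded on bounded sets.

### 3.3 Measuring optimality

The certificate (4.9) of [6], with the oracle value at the center as level, asks for an infinite index set $K^\infty$ such that

$$\lim_{k\in K^\infty}\hat g_k=0\quad\text{and}\quad\limsup_{k\in K^\infty}\,[\ell_k-A_k(0)]\le0 .\tag{3.5}$$

It implies (1.5), because $A_k(0)=A_k(u)-\langle\hat g_k,u\rangle\le f(u)+\eta^M-\langle\hat g_k,u\rangle$ for every $u\in U$.

## 4 Convergence analysis

### 4.1 Serious steps

We first show that bounded centers force the averaged cut to become flat as its weight grows.

**Lemma 4.1** (Slope of the averaged cut) *If the centers lie in a set of diameter at most $D$, then $S_k|b_k|\le D$ for all $k$.*

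*Proof* Put $p_k:=\hat u_k+S_kb_k$, so $p_1=\hat u_1$. At a serious step let $s:=S_{k+1}-t_k\in[0,S_k]$. By (3.2) and (2.1),

$$S_{k+1}b_{k+1}=sb_k+\hat u_k-\hat u_{k+1},\qquad\text{that is,}\qquad p_{k+1}=\hat u_k+sb_k .\tag{4.1}$$

So $p_{k+1}$ lies on the segment joining $\hat u_k$ and $p_k$. By induction, every $p_k$ is in the convex hull of the centers, and $|p_k-\hat u_k|\le D$. □

Nothing forces $f$ to decrease, so we follow the growth of the averaged cut instead. Define

$$\Psi_k:=\beta_k+\frac{S_k}2|b_k|^2,\qquad w_k:=\Phi_k-\beta_k+\frac{t_k}2|b_k|^2 .$$

The number $w_k$ is the excess of $\Phi_k$ over the bound that (3.4) obtains from $B_k$ alone. Null steps do not change $\Psi_k$.

**Lemma 4.2** (Growth of the averaged cut) *Let $k\in\hat K$ and $|\nabla\hat L_k|\le G$. Then:*

*(i) $\Psi_{k+1}\ge\Psi_k+\gamma_kw_k-t_k|b_k|^2$;*

*(ii) if $S_{k+1}=S_k+t_k$, then $S_{k+1}\Psi_{k+1}=S_k\Psi_k+t_k\Phi_k$;*

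*(iii) $w_k\ge\frac{t_k}2|\hat g_k-b_k|^2$;*

*(iv) $w_k\ge\lambda(\ell_k-\beta_k)-\lambda^2t_kG^2-\frac{t_k}2|b_k|^2$ for all $\lambda\in[0,1]$.*

*Proof* With $s$ and $p_{k+1}$ as in (4.1), for every $u$,

$$sB_k(u)+\tfrac12|u-p_{k+1}|^2=s\beta_k+\tfrac{s^2}2|b_k|^2+\tfrac12|u-\hat u_k|^2 .$$

Add $t_kA_k(u)$ to both sides, then use (3.2) on the left and (3.3) on the right:

$$S_{k+1}B_{k+1}(u)+\tfrac12|u-p_{k+1}|^2=s\beta_k+\tfrac{s^2}2|b_k|^2+t_k\Phi_k+\tfrac12|u-\hat u_{k+1}|^2 .$$

At $u=\hat u_{k+1}$ this reads

$$S_{k+1}\Psi_{k+1}=s\beta_k+\tfrac{s^2}2|b_k|^2+t_k\Phi_k,$$

which is (ii) when $s=S_k$. Substituting $\Phi_k=\beta_k-\frac{t_k}2|b_k|^2+w_k$ and dividing by $S_{k+1}=s+t_k$ gives

$$\Psi_{k+1}=\beta_k+\frac{s-t_k}2|b_k|^2+\gamma_kw_k .$$

Since $s\ge S_k-t_k$, item (i) follows.

For (iii), note that (3.1) gives $\Phi_k\ge B_k(u_{k+1})+q_k=\beta_k-t_k\langle b_k,\hat g_k\rangle+q_k$. Item (iv) follows from (3.4), where the squared norm is at most $2|b_k|^2+2\lambda^2G^2$. □

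With bounded stepsizes, the gain in (i) has order $w_k/S_k$, while by Lemma 4.1 the loss has order $1/S_k^2$. To exploit this difference we require

$$\lim_{k\in\hat K}\frac{\max\{1,t_k\}}{S_{k+1}}=0\qquad\text{and}\qquad\sum_{k\in\hat K}\frac{\min\{1,t_k\}}{S_{k+1}}=\infty .\tag{4.2}$$

Suppose the serious stepsizes are bounded and nonsummable. Then (4.2) holds for all admissible weights with $S_k\to\infty$, in particular for plain averaging. Indeed, $S_{k+1}\le\sum_{j\in\hat K,\,j\le k}t_j$, so the series diverges by the Abel–Dini theorem.

**Proposition 4.3** (Arbitrary serious steps) *Suppose that $\hat K$ is infinite, the centers are bounded and (4.2) holds. Then $b_k\to0$ and, for every $u\in\mathbb R^n$,*

$$\liminf_k\ell_k\le\liminf_kB_k(u)\le\limsup_kB_k(u)\le f_*+\eta^M .\tag{4.3}$$

*If, in addition, $\inf_{k\in\hat K}t_k>0$, then (3.5) holds for some $K^\infty\subset\hat K$.*

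*Proof* Let $D$ bound the diameter of the centers and $G$ the norms $|\nabla\hat L_k|$. Since $S_k\to\infty$, Lemma 4.1 gives $b_k\to0$ and $\Psi_k-B_k(u)\to0$ for every $u$. As $B_k\le f+\eta^M$ on $U$, we obtain

$$\limsup_k\Psi_k\le f_*+\eta^M,\tag{4.4}$$

and with it the last inequality in (4.3).

For $k\in\hat K$ set

$$\tau_k:=\max\{1,t_k\},\qquad\omega_k:=\gamma_k/\tau_k\le1,\qquad r_k:=\tau_kS_{k+1}|b_k|^2 .$$

By (4.2), $\sum_{\hat K}\omega_k=\infty$ and $S_{k+1}/S_k\to1$. Hence $r_k\le D^2\tau_kS_{k+1}/S_k^2\to0$. Lemma 4.2(i) becomes

$$\Psi_{k+1}\ge\Psi_k+\omega_k(\tau_kw_k-r_k).\tag{4.5}$$

Lemma 4.2(iv) with $\lambda=\mu/\tau_k$, together with $t_k\le S_{k+1}$, gives

$$\tau_kw_k\ge\mu(\ell_k-\beta_k)-\mu^2G^2-r_k\qquad\text{for all }\mu\in[0,1].\tag{4.6}$$

Let $\underline\ell:=\liminf_k\ell_k$, which is finite. Fix $\varepsilon>0$, and then $\mu\in(0,1]$ with $\mu G^2\le\varepsilon/4$. For all large $k\in\hat K$ we have $\ell_k\ge\underline\ell-\varepsilon/2$ and $r_k\le\mu\varepsilon/16$. For such $k$ there are two possibilities.

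- If $\Psi_k\le\underline\ell-\varepsilon$, then $\ell_k-\beta_k\ge\ell_k-\Psi_k\ge\varepsilon/2$. So (4.5) and (4.6) give $\Psi_{k+1}\ge\Psi_k+\omega_k\mu\varepsilon/8$.
- Otherwise, (4.5) and $w_k\ge0$ give $\Psi_{k+1}\ge\Psi_k-r_k\ge\underline\ell-2\varepsilon$.

Since $\sum\omega_k=\infty$, the second possibility eventually occurs. From then on $\Psi_k\ge\underline\ell-2\varepsilon$. As $\varepsilon$ is arbitrary, this proves the first inequality in (4.3).

Finally, (4.4) and (4.5) show that $\tau_kw_k\to0$ along some $K^\infty\subset\hat K$. Letting $\mu\downarrow0$ after passing to the limit in (4.6) gives $\limsup_{K^\infty}(\ell_k-\beta_k)\le0$. If the serious stepsizes are bounded away from zero, Lemma 4.2(iii) gives $\hat g_k\to0$ on $K^\infty$. Also $A_k(\hat u_k)\ge\Phi_k\ge\beta_k-r_k$. Since the centers are bounded, (3.5) follows. □

### 4.2 Null-step tail and unbounded centers

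Two situations remain, and both are handled by classical arguments. A rule that stops moving the center must have a reason to do so, which we express through the model error

$$e_k:=f_{k+1}-f_k^M(u_{k+1}).$$

The next proof follows [5] and [6, Sect. 6.2].

**Proposition 4.4** (Null-step tail) *Suppose that $\hat K$ is finite and that, for all large $k$, (2.2) holds and $t_k\ge t_{k+1}\ge t_{\rm low}>0$. If*

$$\limsup_k\,(e_k-\theta q_k)\ge0\quad\text{for some }\theta>0,\tag{4.7}$$

*then (3.5) holds.*

*Proof* Let $\hat u$ be the last center and let $k$ be large. Bound $f_{k+1}^M$ from below by $(1-\lambda)A_k+\lambda L_{k+1}$, and use $t_{k+1}\le t_k$ and (3.3). This gives

$$\Phi_{k+1}\ge\Phi_k+\lambda e_k-\tfrac12\lambda^2t_k|g_{k+1}-\hat g_k|^2\qquad\text{for all }\lambda\in[0,1].$$

So $\Phi_k$ is nondecreasing, while $\Phi_k+q_k=A_k(\hat u)\le f(\hat u)+\eta^M$. Therefore $\Phi_k$ converges and $q_k$ is bounded. It follows that $\hat g_k$, $u_{k+1}$ and $g_{k+1}$ are bounded. Letting $k\to\infty$ and then $\lambda\downarrow0$ yields $\limsup e_k\le0$.

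By (4.7), $q_k\to0$ along some $K^\infty$. On this set $\hat g_k\to0$ and $u_{k+1}\to\hat u$. Since $A_k(u_{k+1})\ge\hat L_k(u_{k+1})=\ell_k+o(1)$ there, (3.5) holds. □

**Proposition 4.5** (Unbounded centers) *Suppose that the centers are unbounded and that*

$$\limsup\,(f_{k+1}-\Phi_k)\le0\quad\text{along every sequence of serious steps with }|u_{k+1}|\to\infty .\tag{4.8}$$

*Then (1.5) holds.*

*Proof* Fix $u\in U$ and consider the serious steps at which the distance from the center to $u$ exceeds all its previous values. Along them $|u_{k+1}|\to\infty$, and (3.3) gives $\Phi_k<A_k(u)\le f(u)+\eta^M$. Since $\ell_{k+1}=f_{k+1}$, condition (4.8) gives $\liminf\ell_k\le f(u)+\eta^M$. □

### 4.3 General convergence result

**Theorem 4.6** (Convergence) *Apply Algorithmic Pattern 3.1 to (1.1) with an oracle (1.2), and suppose that one of the following holds.*

*(a) The set $\hat K$ is infinite, the centers are bounded and (4.2) holds. The last condition is met by bounded nonsummable serious stepsizes with plain averaging.*

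*(b) The set $\hat K$ is finite and the assumptions of Proposition 4.4 hold.*

*(c) The centers are unbounded and (4.8) holds.*

*Then $\liminf_k\ell_k\le f_*+\eta^M$. If $j(k)$ is the index of the call with the lowest oracle value among the centers up to iteration $k$, then*

$$\lim_k\,\big[f(u_{j(k)})-\eta_{j(k)}\big]\le f_*+\eta^M .\tag{4.9}$$

*Every cluster point of $\{u_{j(k)}\}$ is an $(\eta^\infty+\eta^M)$-solution of (1.1), where $\eta^\infty$ is the lower limit of $\eta_{j(k)}$ along a subsequence converging to that point.*

*In case (a), $b_k\to0$ and (4.3) holds. The certificate (3.5) holds in case (b), and in case (a) if $\inf_{\hat K}t_k>0$.*

*Proof* The first assertion and the last paragraph collect Propositions 4.3–4.5. The bracket in (4.9) equals $\min_{i\le k}\ell_i$, which is nonincreasing with limit at most $\liminf\ell_k$. The statement on cluster points follows by continuity of $f$. □

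Case (a) is the new one. It makes no assumption on the rule used in Step 3, nor on the stepsizes at null steps, and it does not need (2.2). It also gives a stopping test: by (4.3), both $|b_k|$ and $\min_{i\le k}\ell_i-\beta_k$ are below any positive tolerance for *all* large $k$.

### 4.4 The role of the assumptions

Boundedness of the centers can often be guaranteed in advance.

**Proposition 4.7** (Bounded centers) *The centers are bounded if $U$ is bounded. They are also bounded if all sets $\{u\in U:f(u)\le c\}$ are bounded and one of the following holds:*

*(i) $\sup_k\ell_k<\infty$;*

*(ii) $|g_k|\le G$ for all $k$, and $t_k\le\bar t$ for $k\in\hat K$.*

*Proof* The first claim is obvious, and (i) follows from $f(\hat u_k)\le\ell_k+\eta$. For (ii), relation (3.4) with $\lambda=1$ gives $\Phi_k\ge f(\hat u_k)-\eta-\bar tG^2/2$. Put $c:=f(u_1)+\eta^M+\eta+\bar tG^2/2$. By (3.3), at a serious step,

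$$|\hat u_{k+1}-u_1|^2-|\hat u_k-u_1|^2=2t_k\big(A_k(u_1)-\Phi_k\big)\le2t_k\big(c-f(\hat u_k)\big).$$

The squared distance can thus increase only when $\hat u_k$ is in the bounded set $\{u\in U:f(u)\le c\}$, and then by at most $2\bar t(c-f_*)<\infty$. □

The next two examples show that neither the boundedness of the centers nor some limit on the growth of $t_k$ can be removed from case (a). In both, $U$ is the whole space, the oracle is exact and every step is serious. The model is $\max\{\hat L_k,B_k,C_k\}$ for an affine function $C_k\le f$.

*Example 4.8 (Escaping centers)* Take $f(x,y)=18(|y|+\max\{-x,0\})$, $t_k\equiv1$ and plain averaging. Put

$$u_k=\big(4\sqrt{k-1},\,(-1)^{k-1}\big),\qquad L_k(x,y)=18(-1)^{k-1}y,\qquad C_k=\langle u_k-u_{k+1},\cdot\rangle .$$

Then $C_k\le f$ and $C_k(u_{k+1})=-2-16\sqrt k/(\sqrt k+\sqrt{k-1})$. This value is $-18$ for $k=1$ and at least $-12$ afterwards, while $L_k(u_{k+1})=-18$. If $k\ge2$ and $A_j=C_j$ for $j<k$, then

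$$B_k(u_{k+1})=\frac{\langle u_1-u_k,u_{k+1}\rangle}{k-1}\le-14 .$$

By induction, $C_k$ is active at $u_{k+1}$, this point solves (1.3), and $A_k=C_k$. Thus $\ell_k\equiv18$, although $f_*=0$ is attained. □

*Example 4.9 (Large stepsizes)* Suppose $\kappa:=4\sum_k1/t_k<\infty$. On $\mathbb R$ take $f(u)=\kappa|u|$ and

$$u_k=(-1)^{k-1},\qquad\rho_k=-4\sum_{j\ge k}\frac1{t_j},\qquad C_k(u)=\rho_k+\frac{(u_k-u_{k+1})(u-u_{k+1})}{t_k}.$$

We have $C_k\le f$, because $C_k(0)\le0$ and the slope has modulus $2/t_k\le\kappa$. Moreover, $L_k(u_{k+1})=-\kappa\le\rho_k$, and $C_j(\pm1)\le\rho_{j+1}\le\rho_k$ for $j<k$. As before, $A_k=C_k$ by induction, whatever the weights. The centers alternate between $1$ and $-1$. □

*Remark 4.10 (Power stepsizes)* Let every step be serious, with $t_k=k^\alpha$. Condition (4.2) holds for $-1\le\alpha\le0$ with plain averaging, and for $0<\alpha\le1$ with $S_{k+1}=k^\alpha(1+\frac12\ln k)$. For $\alpha>1$, Example 4.9 applies. For $\alpha<-1$, the centers travel at most $G\sum t_k<\infty$ when the models are $G$-Lipschitz, and so cannot reach a distant minimizer. The range $|\alpha|\le1$ is therefore exact.

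## 5 Speed of convergence

### 5.1 An upper bound

To obtain a polynomial bound, we stop increasing the weight once it passes a threshold. The recursion at the end of the proof is the one used for null steps in [8,11].

**Theorem 5.1** (Number of serious steps) *Suppose that the centers of Algorithmic Pattern 3.1 and a solution $u^*$ of (1.1) lie in a set of diameter at most $D$, that $|g_k|\le G$ for all $k$, and that $t_k\le\bar t$ on $\hat K$. Let*

$$0<\varepsilon\le GD,\qquad H:=\max\{\bar tG^2,\varepsilon\},\qquad S\ge48HD^2/\varepsilon^2 .$$

*At serious steps take $S_{k+1}=S_k+t_k$ if $S_k<S$, and $S_{k+1}=S_k$ otherwise. If $\ell_k>f_*+\eta^M+\varepsilon$ for all $k\le N$, then*

$$\sum_{k\in\hat K,\;k\le N}t_k\le\frac{34\,SH}{\varepsilon}.$$

*In particular, for a constant stepsize $t\ge\varepsilon/G^2$ and the smallest allowed $S$, there are at most $1632\,tG^4D^2/\varepsilon^3$ such serious steps.*

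*Proof* Since $S\ge\bar t$, the weights are admissible and stay below $2S$. After renumbering we may assume that all steps are serious. If $S_N<S$, the sum equals $S_{N+1}<2S$ and we are done. Otherwise let $k_0\le N$ be the first index with $S_{k_0}\ge S$, and put $\Delta_k:=f_*+\eta^M+\varepsilon-\Psi_k$.

For $k\ge k_0$, Lemma 4.1 gives

$$\Psi_k\le B_k(u^*)+D|b_k|+\frac{S_k}2|b_k|^2\le f_*+\eta^M+\frac{3D^2}{2S},\qquad\text{with}\quad\frac{3D^2}{2S}\le\frac{\varepsilon^2}{32H}\le\frac\varepsilon2 .$$

Hence $\Delta_k\ge\varepsilon/2$. By Lemma 4.2(ii), $\Psi_{k_0}$ is a weighted mean of the $\Phi_k$ with $k<k_0$. Each of these is at least $\ell_k-H/2$ by (3.4), so $\Delta_{k_0}\le H/2$.

Now let $k_0\le k\le N$. Then $\ell_k-\beta_k\ge\Delta_k$ and $t_k|b_k|^2\le\gamma_kD^2/S$. Items (i) and (iv) of Lemma 4.2 give

$$\Delta_{k+1}\le\Delta_k-\gamma_k\Big(\lambda\Delta_k-\lambda^2H-\frac{3D^2}{2S}\Big)\qquad\text{for all }\lambda\in[0,1].$$

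If $\Delta_k\le H/2$, we may take $\lambda=\Delta_k/(2H)$. Using $3D^2/(2S)\le\Delta_k^2/(8H)$, we get

$$\Delta_{k+1}\le\Delta_k-\frac{\gamma_k\Delta_k^2}{8H}.$$

By induction this holds for all $k_0\le k\le N$, and it implies $1/\Delta_{k+1}\ge1/\Delta_k+\gamma_k/(8H)$. Since $1/\Delta_{N+1}\le2/\varepsilon$, we obtain $\sum_{k=k_0}^N\gamma_k\le16H/\varepsilon$. Therefore

$$\sum_{k\le N}t_k\le S_{k_0}\Big(1+\frac{16H}\varepsilon\Big)\le\frac{34\,SH}\varepsilon .\qquad\square$$

*Remark 5.2 (Unknown constants)* The full bundle satisfies (3.1) for every $S$, so for it the bound holds for all $\varepsilon$ at once, without tuning. The same is true, up to a factor 2, for a model containing one averaged cut for each threshold $S=2^j\bar t$, $j\ge0$. After $N$ serious steps at most $2+\log_2N$ of these cuts are distinct.

For $t=\varepsilon/G^2$ the bound has the optimal order $G^2D^2/\varepsilon^2$. For the classical test with an exact oracle, the known bound on oracle calls has leading term $G^2D^4/(t\varepsilon^3)$ [8,11]. When every step is serious and $\varepsilon/G^2\le t\le D/G$, ours is that term multiplied by $(tG/D)^2\le1$, up to a constant. On the other hand, tests that use the target accuracy reach $O(\varepsilon^{-2})$ for a fixed $t$ [14,15]. We now show that this order cannot hold for arbitrary rules.

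### 5.2 A matching lower bound

**Theorem 5.3** (Sharpness) *Let $t,G,D,\varepsilon>0$ satisfy $200\varepsilon/G^2\le t\le D/G$. There exist a dimension $n$, a $G$-Lipschitz polyhedral convex function $f$ and an exact oracle with the following property. Let $U$ be the ball of diameter $D$ centered at $u_1=0$, and run the pattern with the full bundle, $t_k\equiv t$ and no null steps. Then*

$$f(u_k)\ge f_*+2\varepsilon\qquad\text{for all }k\le\frac{tG^4D^2}{240000\,\varepsilon^3}.$$

*Proof* Dividing lengths by $\sqrt{t\var{\epsilon}}$, that is by $(t\varepsilon)^{1/2}$, and function values by $\varepsilon$, we may assume $t=\varepsilon=1$. Then $200\le G^2\le D^2$. Set

$$a:=\frac{100}{G^2}\le\frac12,\qquad p:=\Big\lfloor\frac{D^2}{6a}\Big\rfloor\ge\frac{D^2}{12a}\ge\frac{16}a,\qquad R:=\Big\lfloor\frac1a\Big\rfloor\ge\frac1{2a}.$$

We build a block that takes $p$ iterations, and then chain $R$ such blocks.

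*The points of a block.* Given $\rho\in[2,4]$, let $a_j:=\max\{2^{1-j}\rho,a\}$ for $j=1,\dots,p$, and let $1/\sigma:=\sum_j1/a_j$. The $a_j$ that exceed $a$ sum to at most 8, so there are at most $8/a\le p/2$ of them. Consequently,

$$p\sigma\le2a\le\rho/2,\qquad\text{and}\qquad a_j\le\rho/2\ \text{ for }j\ge2 .\tag{5.1}$$

In $\mathbb R^p$, project the $j$th coordinate vector orthogonally onto the hyperplane normal to the unit vector $(\sqrt{\sigma/a_i})_i$, and multiply by $\sqrt{a_j}$. The resulting vectors $d_j$ satisfy

$$|d_j|^2=a_j-\sigma,\qquad\langle d_i,d_j\rangle=-\sigma\ \ (i\ne j),\qquad\sum_jd_j/a_j=0 .$$

Put $z_0:=0$ and $z_i:=d_1+\dots+d_i$. Since $z_p=\sum_j(1-a/a_j)d_j$, we have

$$|z_i|^2\le\sum_ja_j\le8+pa,\qquad|z_p|^2\le\sum_j(1-a/a_j)^2a_j\le8 .\tag{5.2}$$

*The cuts of a block.* The affine functions $P_j(z):=a_j-\rho-\langle d_j,z\rangle$ satisfy

$$P_j(z_i)=i\sigma-\rho\quad(j\le i),\qquad P_j(z_i)=i\sigma-\rho+a_j\quad(j>i).$$

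For $j\ge2$, the number $\lambda_j:=a_j/(\rho-(j-1)\sigma)$ lies in $(0,1]$ by (5.1). Define

$$M_1:=P_1,\qquad M_j:=P_{j-1}+\frac{P_j-P_{j-1}}{\lambda_j}\quad(j\ge2).$$

Then $P_j$ is a convex combination of $M_1,\dots,M_j$, and

$$M_j(z_i)=i\sigma-\rho\ \ (i\ge j),\qquad M_j(z_{j-1})=0,\qquad M_j(z_i)\le0\ \ (i\le j-2).\tag{5.3}$$

To check the last relation, note that $P_j(z_i)\le P_{j-1}(z_i)$ and $\lambda_j\le1$. Hence $M_j(z_i)\le P_j(z_i)$, which is nonpositive by (5.1).

The gradient of $M_1$ has norm at most 2. For $j\ge2$, the inequalities $a_{j-1}\le2a_j$ and $1/\lambda_j\le4/a_j$ give

$$|\nabla M_j|\le\frac{|d_j|+|d_{j-1}|}{\lambda_j}\le\frac{4(1+\sqrt2)}{\sqrt{a_j}}\le G .$$

So $h:=\max_jM_j$ is $G$-Lipschitz. It vanishes at $z_0,\dots,z_{p-1}$, and $h(z_p)=p\sigma-\rho$.

*Chaining the blocks.* Block $r$ uses the parameter $\rho_r$, where $\rho_1=4$ and $\rho_{r+1}=\rho_r-p\sigma_r$. By (5.1), $\rho_{R+1}\ge4-2aR\ge2$. On $(\mathbb R^p)^R$ let

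$$f(u):=\max_{r\le R}h_r(u^{(r)}).$$

Let $y_{r,i}$ be the point whose first $r-1$ blocks are at their final points $z_p$, whose $r$th block is at $z_i$, and whose remaining blocks are zero. Thus $y_{1,0}=0$ and $y_{r,p}=y_{r+1,0}$. All these points lie in $U$, because (5.2) gives

$$|y_{r,i}|^2\le8R+pa\le0.08\,G^2+D^2/6\le D^2/4 .$$

For $1\le j\le p$ we have $f(y_{r,j-1})=0$, and the function $M_j$ of block $r$ is an exact cut at that point. Let the oracle return it.

Suppose the method has visited the points $y_{1,0},y_{1,1},\dots,y_{r,j-1}$ in order. At $y_{r,j}$, the cuts collected in block $r$ all equal $j\sigma_r-\rho_r$, and those from earlier blocks are at most $-\rho_r$. The model therefore lies above $P_j$ and agrees with it at $y_{r,j}$. Since $\nabla P_j=y_{r,j-1}-y_{r,j}$, the point $y_{r,j}$ solves (1.3).

By induction, the first $Rp$ calls all return the value 0, whereas $f_*\le f(y_{R,p})\le-2$. Finally, $Rp\ge D^2/(24a^2)=G^4D^2/240000$. □

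## 6 Instances

In Sects. 6.1–6.3 we use plain averaging and stepsizes in an interval $[t_{\rm low},\bar t]$ with $t_{\rm low}>0$. After a null step, (2.2) holds and the stepsize does not increase. Four cuts suffice for this.

### 6.1 The realistic decrease with persistent noise

Put $\delta_k:=\hat f_k-f_k^M(u_{k+1})$. Since $\hat f_k\ge f_k^M(\hat u_k)\ge A_k(\hat u_k)$, we have $\delta_k\ge2q_k$. A null step means

$$e_k>(1-m)\delta_k\ge2(1-m)q_k,$$

so (4.7) holds on any null-step tail. If the centers are bounded, case (a) or (b) of Theorem 4.6 applies. The summability of the errors assumed in [6, Sect. 7.1.3] is then unnecessary for (3.5), and the errors need not tend to zero.

### 6.2 The observed decrease without noise attenuation

Put $\delta_k:=\ell_k-f_k^M(u_{k+1})$. The method of [12] increases $t_k$ when $\delta_k<q_k$. Suppose that we instead call the oracle and make a serious step in that event. Every null step then satisfies $e_k>(1-m)\delta_k\ge(1-m)q_k$. If the centers are bounded, Theorem 4.6 gives (3.5) for any oracle (1.2), even with a constant stepsize.

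### 6.3 Problems without any boundedness

Fix an arbitrary bounded set $W$. Make a serious step if $f_{k+1}\le\Phi_k$, a relative error test in the spirit of [18]. Make a null step if this inequality fails and $u_{k+1}\notin W$. In all other cases decide freely.

Condition (4.8) holds by construction, and null steps satisfy $e_k>q_k$. One of the three cases of Theorem 4.6 therefore always applies. So (1.5) holds for every problem (1.1), including those with $f_*=-\infty$.

### 6.4 Lagrangian relaxation with a constant penalty

Consider the problem

$$\max\{\langle h,x\rangle:x\in X,\ c(x)=0\},$$

where $X$ is compact and convex, $c$ is affine with values in $\mathbb R^n$, and $0\in\operatorname{int}c(X)$. The dual function

$$f(u)=\max_{x\in X}\{\langle h,x\rangle+\langle u,c(x)\rangle\}$$

has bounded sublevel sets on $U=\mathbb R^n$, and $f_*$ is the primal optimal value. Any $x_k\in X$ solving this subproblem at $u_k$ within $\eta_k$ defines a cut with $\eta_k^g=0$ and uniformly bounded slope.

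With two cuts, plain averaging and no null steps, the pattern starts from $\bar x_1=x_1$ and reads

$$\begin{aligned}
y_k&\in\operatorname*{argmax}_{y\in[\bar x_k,x_k]}\Big\{\langle h,y\rangle+\langle u_k,c(y)\rangle-\frac t2|c(y)|^2\Big\},\\
u_{k+1}&=u_k-t\,c(y_k),\\
\bar x_{k+1}&=\bar x_k+(y_k-\bar x_k)/k .
\end{aligned}$$

The first line is the dual of (1.3), and $B_k(u)=\langle h,\bar x_k\rangle+\langle u,c(\bar x_k)\rangle$. The multipliers are bounded by Proposition 4.7(ii). Lemma 4.1 and (4.3) then give, for every $t>0$,

$$|c(\bar x_k)|=O(1/k)\qquad\text{and}\qquad\liminf_k\,\langle h,\bar x_k\rangle\ge f_*-\limsup_k\eta_k .$$

In particular, if $\eta_k\to0$, at any speed, every cluster point of $\{\bar x_k\}$ solves the primal problem.
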